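# The Variational ℓ_p-Power Diffusion Model Needs p = 1 or Linearly Many Degrees of Freedom on Subspace Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when the stochastic reverse model of ℓ_p-power diffusion, trained to its population optimum, can reproduce data on a coordinate subspace of $\mathbb R^n$. For $1<p\le2$, the degrees of freedom $\nu$ must grow linearly with $n$. If $\nu/n$ stays below a positive constant and $n$ is large, some log-concave target is at nearly maximal truncated Wasserstein distance from the generated law. This holds for both training objectives, every schedule, and any number of steps. Conversely, an explicit $\nu$, linear in the codimension, makes every regular target approximable to arbitrary accuracy. The two constants agree at $p=2$, where the threshold is $\nu\sim n$. The exponent $p=1$ is exceptional: every fixed $\nu>1$ permits error $O(1/n)$ on each fixed regular target. For Gaussian data and $p=2$, we also prove a nonasymptotic ceiling on the variance of the final prediction. It tends to half the data variance when $\nu$ and the intrinsic dimension are $o(n)$.

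## 1 Introduction

Heavy-tailed noise has been proposed as a way to improve the diversity and tail coverage of diffusion models (Pandey et al., 2025; Shariatian et al., 2025). Anonymous (2026) extends Student-t diffusion to an ℓ_p-power family with exponent $p\in[1,2]$ and degrees of freedom $\nu>p$, where small $\nu$ means heavy tails. Projecting the forward path onto a reverse model in γ-power divergence gives an adjacent-state $\ell_p^p$ objective, which is compared with a denoising surrogate.

That work identifies the optimal predictors, but not the law they generate. It leaves the choice of schedule and the interaction between $p$ and $\nu$ open. A natural improvement would be a consistency theorem: with exact training, enough steps, and a suitable schedule, the variational model should reproduce the data.

In this work, we show how far such an improvement can go for data on a coordinate subspace. A heavy-tailed predictor infers the noise level from the coordinates normal to the data. Injecting more noise therefore makes it shrink more strongly, which limits what any schedule can achieve. For $p>1$ and bounded $\nu$, shrinkage dominates in high codimension. At $p=1$, shrinkage and noise asymptotically balance. The excess shrinkage of the Gaussian posterior mean is known (Hyvärinen, 2024; Beyler & Bach, 2025), as is the identifiability of the noise level (Kadkhodaie et al., 2026). Appendix A compares these results with ours.

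**Contributions.**

- **A lower bound for all schedules.** For $1<p\le2$, we construct log-concave targets with error arbitrarily close to its maximum, whenever $n$ is large and $\nu\le cn$ with $c$ below a positive constant $c_p$. If the targets are thickened to width $\eta$, the bound persists for $\Omega(\eta^{-2})$ steps.
- **Attainable laws.** For regular densities $\rho$ on a coordinate subspace, we give schedules that generate the tempered density proportional to $\rho^b$, provided the explicit exponent $b$ exceeds $1/2$. This shows that linear growth of $\nu$ suffices, and gives a zero–one law in $p$ at fixed $\nu$.
- **Sharp constants at $p=2$.** The critical ratio $\nu/n$ is one. For Gaussian data, the best attainable fraction of the variance tends to $1/2$ when $\nu$ and the intrinsic dimension are $o(n)$.

## 2 Theoretical Background

This section recalls the model and defines the error criterion and two constants. Proofs are in Appendix B.

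### 2.1 The Population-Optimal Reverse Model

Fix $1\le p\le2$ and $\nu>p$, and put $m:=(\nu+n)/p$. Let $G$ have density $g(z)\propto e^{-|z|^p/p}$, so that $\mathbb E|G|^p=1$. The law $F^{(N)}_{p,\nu}$ on $\mathbb R^N$ has density proportional to $(1+\|x\|_p^p/\nu)^{-(\nu+N)/p}$. It is the law of $N$ independent copies of $G$ multiplied by one independent scale $R>0$ (Anonymous, 2026, Proposition 2.4).

A *schedule* consists of $T\ge2$, forward parameters $(\mu_t,\sigma_t)_{t=1}^T$, and decoder scales $(\tau_t)_{t=0}^{T-1}$. All are positive, except that $\mu_T$ may vanish. Set $(\mu_0,\sigma_0)=(1,0)$ and $\tau_T=1$. The forward path is $X_t=\mu_tX_0+\sigma_t\epsilon_t$, with $X_0\sim P$ and $\epsilon_{1:T}\sim F^{(Tn)}_{p,\nu}$ independent. The reverse model is

$$X_T=R_TG_T,\qquad X_{t-1}=\mu_\theta(t,X_t)+\tau_{t-1}R_{t-1}G_{t-1},$$

where the vectors $G_t$ have independent entries distributed as $G$. In the *coupled* model, all $R_t$ equal $R$. In the *independent* model, they are independent copies of $R$.

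The adjacent objective is a positively weighted sum of the terms $\mathbb E\|X_{t-1}-\mu_\theta(t,X_t)\|_p^p$ along the forward path. For absolutely continuous data, it is equivalent to the joint γ-power divergence (Anonymous, 2026, Theorem 3.4). The denoising objective replaces $X_{t-1}$ by $\mu_{t-1}X_0$. Both losses remain defined for singular data. Throughout, $\mu_\theta$ is an unrestricted population minimizer of either loss, and $Q$ is the generated law of $X_0$.

**Lemma 2.1 (Denoising recursion).** *Suppose $\mu_T>0$. Put $Z_t:=\mu_\theta(t,X_t)/\mu_{t-1}$, $Z_{T+1}:=0$, and $h_t:=R_t\tau_t/\mu_t$. Then*

$$Z_t=D^{a_t,\lambda_t}(Z_{t+1}+h_tG_t),\qquad X_0=Z_1+h_0G_0. \tag{1}$$

*Here $a_t=\nu(\sigma_t/\mu_t)^p$. For the adjacent loss, $\lambda_t=\sigma_{t-1}\mu_t/(\sigma_t\mu_{t-1})$, and for the denoising loss, $\lambda_t=0$. The coordinate $D_j^{a,\lambda}(x)$ minimizes*

$$c\mapsto\int \mathbb E\Big|y_j+\lambda\Big(\frac{a+\|x-y\|_p^p}{\nu+n}\Big)^{1/p}V-c\Big|^p\,\frac{P(dy)}{(a+\|x-y\|_p^p)^m},\qquad V\sim F^{(1)}_{p,\nu+n}. \tag{2}$$

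*It lies in every closed interval that supports the $j$-th marginal of $P$.*

### 2.2 Error Criterion and Regular Targets

We use the truncated Wasserstein distance

$$\mathcal W(P,Q):=\inf_{X\sim P,\,Y\sim Q}\mathbb E\min\{1,\|X-Y\|_2\}.$$

It metrizes weak convergence, is at most one, and is bounded by total variation. Let $\mathrm{Err}_{p,\nu}(P)$ be its infimum over all schedules for the coupled model, with either objective fixed. Schedules may depend on $P$.

Write $n=d+k$ and $x=(x',x'')\in\mathbb R^d\times\mathbb R^k$.

**Definition 2.2 (Regular density).** *A bounded density $\rho$ on $\mathbb R^d$ with finite second moment is regular if:*

1. *$O:=\{\rho>0\}$ is open and convex, contains $0$, and $\rho\in C^2(O)$;*
2. *for every $b>1/2$, $\rho^b$ is integrable and the diffusion with generator $\Delta+b\nabla\log\rho\cdot\nabla$ is nonexplosive in $O$.*

Nondegenerate Gaussian densities are regular. We write $\rho_b:=\rho^b/\int\rho^b$.

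### 2.3 Two Constants of the Generalized Normal Law

Let $v_p:=\mathbb EG^2$ and let $I_p:=\mathbb E|G|^{2p-2}$ be the Fisher information of $g$. Define

$$b_p:=\frac{2}{v_pI_p}=\frac{2\,\Gamma(1/p)^2}{p^2\,\Gamma(3/p)\,\Gamma(2-1/p)}.$$

Thus $b_1=1$ and $b_2=2$. This constant compares shrinkage with noise for infinitesimal steps.

The second constant makes the comparison for steps of all sizes. For $p>1$, put $p':=p/(p-1)$ and $\Lambda(s):=\log\mathbb Ee^{sG}$. Let $\xi(s)$ minimize $c\mapsto\mathbb E[e^{sG}|G-c|^p]$, and set

$$\kappa_p:=\sup\big\{\kappa\in[0,(p')^{1/p'}]:\ \Lambda(\kappa s)\le s\,\xi(s)\text{ for all }s>0\big\},\qquad c_p:=\kappa_p^{\,p}-1.$$

**Lemma 2.3 (Strict excess shrinkage).** *For $1<p\le2$, we have $b_p>1$ and $c_p>0$. Moreover, $c_2=1$.*

## 3 Limits of the ℓ_p-Power Reverse Model

We first state the lower bounds and then the schedules that complement them. Proofs are in Appendix C.

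### 3.1 Lower Bounds for All Schedules

Both results below hold for either objective, in the coupled and independent models.

**Theorem 3.1 (Nearly maximal error).** *Let $1<p\le2$, $0<c<c_p$, and $\varepsilon>0$. There exist $d$, a compactly supported regular log-concave density $\rho$ on $\mathbb R^d$, and constants $n_0,a_0>0$ with the following property. Suppose that $n\ge n_0$, $p<\nu\le cn$, and $\eta\ge0$. Let $N$ be any probability measure on $[-\eta,\eta]^{n-d}$, and let $P=\rho\otimes N$. Then every schedule with $T\eta^2\le a_0$ satisfies*

$$\mathcal W(P,Q)\ge1-\varepsilon.$$

For $\eta=0$, there is no restriction on $T$. For $\eta>0$ and uniform $N$, the target is absolutely continuous and log-concave, so the bound applies to the γ-power projection itself. The proof shows that the generated coordinates have strictly lighter exponential tails than the data, uniformly over these schedules.

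**Gaussian data.** At $p=2$, the loss of spread is visible on the simplest targets.

**Theorem 3.2 (Variance ceiling).** *Let $p=2$, $k\ge3$, and $P=\mathcal N_d(0,\Sigma)\otimes\delta_0$, with $\Sigma$ diagonal and positive definite. For every schedule, the final prediction $Z_1=\mu_\theta(1,X_1)$ satisfies*

$$\mathbb EZ_{1,j}^2\le\frac{\nu+n}{2(k-2)}\,\Sigma_{jj},\qquad j\le d.$$

*If $\nu\le3k$, the constant cannot be reduced below $(\nu+k-2)/(2k)$ for the coupled model.*

By rotation invariance, this covers every centered Gaussian of rank $d$. For $n=3072$, $d=50$, and $\nu=10$, the final prediction retains less than $52\%$ of the variance. The last decoder noise cannot repair the deficit, because it adds the same variance to all $k$ normal coordinates.

### 3.2 Attainable Laws

**Theorem 3.3 (Tempered limits).** *Let $1\le p\le2$, $\nu>p$, $k\ge1$, and $P=\rho\otimes\delta_0$ with $\rho$ regular. Define*

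$$b=b(p,\nu,k):=b_p\,\frac{\Gamma\big(\frac{k+2}{p}\big)\,\Gamma\big(\frac{\nu+k}{p}-1\big)}{\Gamma\big(\frac kp\big)\,\Gamma\big(\frac{\nu+k+2}{p}-1\big)}. \tag{3}$$

*If $b>1/2$, then for either objective there is a sequence of schedules along which the output of the coupled model converges weakly to $\rho_b\otimes\delta_0$.*

At the endpoints,

$$b(1,\nu,k)=\frac{k(k+1)}{(\nu+k)(\nu+k-1)},\qquad b(2,\nu,k)=\frac{2k}{\nu+k-2}.$$

### 3.3 Thresholds in the Exponent and the Degrees of Freedom

**Corollary 3.4 (Zero–one law).** *Fix $p\in[1,2]$ and $\nu>p$. Taking the supremum over all $d$ and all regular densities on $\mathbb R^d$,*

$$\sup_{d,\rho}\ \limsup_{n\to\infty}\ \mathrm{Err}_{p,\nu}(\rho\otimes\delta_0)=\begin{cases}0,&p=1,\\1,&1<p\le2.\end{cases}$$

*For $p=1$ and $k\ge8\nu$, the error is at most $C_\rho\nu/k$.*

**Corollary 3.5 (Linear growth suffices).** *For $1<p\le2$ and $k\ge1$, there is a unique $\nu^\star>p$ with $b(p,\nu^\star,k)=1$. For this value, $\mathrm{Err}_{p,\nu^\star}(\rho\otimes\delta_0)=0$ for every regular $\rho$, and*

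$$\nu^\star/k\longrightarrow b_p^{\,p/2}-1\qquad(k\to\infty).$$

*At $p=2$, $\nu^\star=k+2$.*

Thus the linear order in Theorem 3.1 is optimal for every $p>1$, and its constant $c_2=1$ is optimal.

**Remark 3.6 (Role of the heavy tails).** With Gaussian kernels, take $\mu_t=1$, $\sigma_t=\sigma$, and $\tau_t=\sqrt2\sigma$. A unit-variance Gaussian coordinate then has stationary prediction variance $2/(2+\sigma^2)$, which tends to one as $\sigma\to0$. The same construction therefore escapes the variance ceiling when its noise is Gaussian.

## 4 Conclusion

For general regular data on a coordinate subspace, the variational ℓ_p-power model can combine bounded degrees of freedom with vanishing error in high codimension only at $p=1$. For $1<p\le2$, neither schedule design nor additional steps remove the obstruction, whereas a suitable $\nu$ of order $n$ does. Appendix D states the limitations.

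## A Related Work

**Full and half denoising.** Hyvärinen (2024) shows that half of a Gaussian posterior-mean correction balances the added noise to leading order. This is the origin of $b_2=2$. Beyler & Bach (2025) compare full and half denoising for a single step, including on subspaces. Both works use a prescribed Gaussian noise level, for which an iterated sampler can be corrected by changing the injected noise (Remark 3.6). Theorem 3.1 excludes every correction by schedule for heavy-tailed kernels, and covers nonquadratic losses.

**Inference of the noise level.** Kadkhodaie et al. (2026) prove that a blind denoiser identifies the noise level on low-dimensional data. They obtain accurate sampling with small partial denoising steps. Wakatsuki & Shimazaki (2026) study a related self-regulation in a Student-t SDE. In (1), each step applies the full denoiser, and this adaptivity becomes an obstruction.

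**Limitations of heavy-tailed diffusion.** Cherkaoui et al. (2026) study a trade-off between initialization and training errors. Our lower bounds assume exact training and allow the best schedule.

**Techniques.** Exponential Lyapunov functions for Langevin chains are classical (Roberts & Tweedie, 1996). The additional ingredient here is a shrinkage estimate that is uniform over all step sizes and both objectives.

## B Proofs for Section 2

### B.1 Proof of Lemma 2.1

Given $X_t/\mu_t=x$, Bayes' rule gives the posterior weight in (2). Given also $X_0=y$, Lemma 3.2 of Anonymous (2026) shows that the $j$-th coordinate of $X_{t-1}/\mu_{t-1}$ is distributed as the noisy target in (2). The losses separate over times and coordinates, which gives (1). Null sets are irrelevant, since every reverse input has a density.

Because $V$ is symmetric with a positive density, the integrand in (2) is strictly increasing in $|c-y_j|$. This proves the last claim. □

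### B.2 Proof of Lemma 2.3

Put $\psi(z):=\operatorname{sgn}(z)|z|^{p-1}$. For $s>0$, $\zeta\ge0$, and a positive function $\chi$ of at most linear growth, define

$$H_\chi(s,\zeta):=\int_0^\infty\chi(z)\big[e^{sz}g(z+\zeta)-e^{-sz}g(z-\zeta)\big]dz.$$

Since $H_\psi(s,\zeta)=e^{-s\zeta}\,\mathbb E[e^{sG}\psi(G-\zeta)]$, it has the sign of $\xi(s)-\zeta$.

**Step 1. Single crossing.** The function

$$w_\zeta(z):=\big((z+\zeta)^p-|z-\zeta|^p\big)/p$$

is increasing and concave on $[0,\infty)$, and vanishes at zero. Indeed, $w_\zeta'$ is continuous, and $w_\zeta''=(p-1)((z+\zeta)^{p-2}-|z-\zeta|^{p-2})\le0$ for $z\ne\zeta$.

The bracket in $H_\chi$ has the sign of $2sz-w_\zeta(z)$. It therefore changes sign at most once, from negative to positive. Comparing $\tilde\chi/\chi$ with its value at the crossing gives

$$H_\chi(s,\zeta)\ge0\ \text{ and }\ \tilde\chi/\chi\text{ nondecreasing}\quad\Longrightarrow\quad H_{\tilde\chi}(s,\zeta)\ge0. \tag{4}$$

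Strict positivity is also preserved. If there is no crossing, both claims are immediate.

**Step 2. Strict inequality at $\kappa=1$.** Let $\bar F(u):=\mathbb P(G>u)$. The hazard rate $r:=g/\bar F$ is strictly increasing, since $g$ is strictly log-concave. Take $\zeta=\Lambda(s)/s>0$ and define

$$M_+(du)=e^{s(u-\zeta)}\bar F(u)1_{u>\zeta}\,du,\qquad M_-(du)=e^{-s(u+\zeta)}\bar F(u)1_{u>-\zeta}\,du.$$

Their masses are $s^{-1}\mathbb E(e^{s(G-\zeta)}-1)_+$ and $s^{-1}\mathbb E(1-e^{s(G-\zeta)})_+$. These are equal because $\mathbb Ee^{s(G-\zeta)}=1$. The density of $M_+-M_-$ is negative on $(-\zeta,\zeta)$ and positive on $(\zeta,\infty)$. Hence

$$H_1(s,\zeta)=\int\big(r(u)-r(\zeta)\big)\,(M_+-M_-)(du)>0.$$

By (4), $H_\psi(s,\zeta)>0$. Thus $s\xi(s)>\Lambda(s)$ for every $s>0$.

**Step 3. Small $s$.** The functions $z$ and $r(z)$ are strictly increasing, so they are positively correlated under $\bar F(z)dz$ on $(0,\infty)$. This reads $(\mathbb E|G|)^2/4>v_p/8$. Jensen's inequality and $\mathbb E|G|^p=1$ give $\mathbb E|G|\le1$ and $I_p\le1$. Therefore $v_pI_p<2$, that is, $b_p>1$.

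The $C^1$ function $(s,\zeta)\mapsto\int_{\mathbb R}\psi(z)e^{sz}g(z+\zeta)dz$ has gradient $(1,-I_p)$ at the origin. Hence $s\xi(s)\sim s^2/I_p$, whereas $\Lambda(\kappa s)\sim\kappa^2v_ps^2/2$. For $\kappa^2<b_p$, the inequality defining $\kappa_p$ holds for all small $s$.

**Step 4. Large $s$.** If $\zeta^{p-1}=s$, concavity gives $w_\zeta(z)\le2sz$, so $H_\psi(s,\zeta)\ge0$. Thus $s\xi(s)\ge s^{p'}$. Laplace's method gives $\Lambda(s)\sim s^{p'}/p'$ as $s\to\infty$. For $\kappa<(p')^{1/p'}$, the defining inequality therefore holds for all large $s$.

Step 2 and continuity handle the remaining compact interval when $\kappa>1$ is close enough to one. Hence $\kappa_p>1$. At $p=2$, $\xi(s)=s$ and $\Lambda(s)=s^2/2$, so $\kappa_2=\sqrt2$. □

## C Proofs for Section 3

In the lower bounds, the first $d$ marginals of $P$ are symmetric. If $\mu_T=0$, symmetry gives $Z_T'=0$, and $Z_T''$ lies in the supporting cube. The inductions below then start at $Z_T$ instead of $Z_{T+1}$.

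### C.1 A Uniform Shrinkage Estimate

Let $1<p\le2$. Let $f$ be a compactly supported even density, nonincreasing on $[0,\infty)$, such that $e^yf(y)$ is nonincreasing on $[1,\infty)$. For $s>0$, $\lambda\ge0$, and $x\ge0$, put

$$B(u):=1+\frac{|u|^p}{pms^p},\qquad J(u,v):=B(u)^{-m}\,\mathbb E\psi\big(v+\lambda sB(u)^{1/p}V\big),$$

$$\Psi(t):=\int f(y)J(x-y,y-t)\,dy.$$

**Lemma C.1.** *We have $\Psi(0)\ge0\ge\Psi(x)$. For each $0<\kappa<\kappa_p$, there are $y_0,m_0$, depending only on $(p,\kappa)$, such that $\Psi(t)\le0$ whenever*

$$m\ge m_0,\qquad t\ge y_0,\qquad 0\le x-t\le\Lambda(\kappa s).$$

*Proof.* **Step 1. Properties of $J$.** The symmetric unimodal variable $V$ is a mixture of uniform variables on intervals $[-\zeta,\zeta]$. Hence $\chi_0(z):=\mathbb E\psi(z+V)$ is a mixture of the functions $w_\zeta(z)/(2\zeta)$. Each is increasing and concave for $z\ge0$. Also, $w_\zeta(z)/z^{p-1}=z\,w_1(\zeta/z)$ is nondecreasing in $z$, by concavity of $w_1$. Thus $z\chi_0'(z)/\chi_0(z)\in[p-1,1]$.

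It follows that $J(u,\cdot)$ is odd, is increasing and concave on $[0,\infty)$, and has $J(u,v)/v^{p-1}$ nondecreasing there. Homogeneity of $\psi$ gives $-\partial\log J/\partial\log B\in[m,m+1]$. These facts also hold for $\lambda=0$. Therefore, for $u,v>0$,

$$\frac{u^{p-1}}{s^pB(u)}\le-\partial_u\log J(u,v)\le\Big(1+\frac1m\Big)\frac{u^{p-1}}{s^pB(u)}. \tag{5}$$

With $\delta=x-t$,

$$\Psi(t)=\int_0^\infty\big[f(t+v)J(\delta-v,v)-f(t-v)J(\delta+v,v)\big]dv.$$

Since $J(u,v)$ decreases in $|u|$ and $f(y)$ is nonincreasing in $|y|$, this gives $\Psi(0)\ge0\ge\Psi(x)$. For $t\ge K+1$, the assumption on $f$ gives $\Psi(t)\le-f(t)\Delta_K$, where

$$\Delta_K:=\int_0^Ke^vJ(\delta+v,v)\,dv-\int_0^\infty e^{-v}J(\delta-v,v)\,dv.$$

This quantity increases with $K$. It suffices to find $K,m_0$ for which it is nonnegative, separately for large and for bounded $s$.

**Step 2. Large $s$.** As $s\to\infty$,

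$$\Lambda(\kappa s)^{p-1}/s^p\longrightarrow\kappa^p/(p')^{p-1}<1.$$

Choose $\gamma$ strictly between this limit and one. Choose $K$ such that

$$\int_0^K2v\sinh((1-\gamma)v)\,dv\ge\int_K^\infty ve^{-(1-\gamma)v}dv. \tag{6}$$

By (5), there are $s_1,m_0$ such that $\log J(\cdot,v)$ is $\gamma$-Lipschitz on $[0,\delta+K]$ whenever $s\ge s_1$ and $m\ge m_0$.

Write $j(v):=J(\delta,v)$. Then $J(\delta+v,v)\ge e^{-\gamma v}j(v)$ for $v\le K$. Moreover, $J(\delta-v,v)\le e^{\gamma v}j(v)$ for all $v>0$: use the Lipschitz bound if $|\delta-v|\le\delta$, and monotonicity otherwise. Hence

$$\Delta_K\ge\int_0^K2\sinh((1-\gamma)v)j(v)\,dv-\int_K^\infty e^{-(1-\gamma)v}j(v)\,dv.$$

This is nonnegative by (6), because $j(v)/v$ is nonincreasing.

**Step 3. Bounded $s$.** Let $s\le s_1$. Constants $C,c'>0$ below depend only on $(p,\kappa)$. Put

$$\zeta:=\delta/s\le Cs,\qquad \chi(z):=\frac{J(0,sz)}{J(0,s)},\qquad E(u,z):=\frac{J(su,sz)}{J(0,sz)}.$$

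Concavity and monotonicity give $\min(z,1)\le\chi(z)\le\max(z,1)$. Substituting $v=sz$,

$$\frac{\Delta_K}{sJ(0,s)}=\int_0^{K/s}\chi(z)e^{sz}E(z+\zeta,z)\,dz-\int_0^\infty\chi(z)e^{-sz}E(z-\zeta,z)\,dz. \tag{7}$$

Let $\mathsf e(u,z):=E(u,z)-e^{-|u|^p/p}$. Integrating (5) places $E$ between $(1+|u|^p/(pm))^{-m-1}$ and $(1+|u|^p/(pm))^{-m}$. Together with (5), this yields

$$|\mathsf e(u,z)|+|\partial_u\mathsf e(u,z)|\le\epsilon_m(1+|u|)^{-4},$$

where $\epsilon_m\to0$ and $\epsilon_m$ depends only on $(p,m)$. For $z\le K/s$, it follows that

$$\begin{aligned}|e^{sz}\mathsf e(z+\zeta,z)-e^{-sz}\mathsf e(z-\zeta,z)|&\le2\sinh(sz)|\mathsf e(z+\zeta,z)|+|\mathsf e(z+\zeta,z)-\mathsf e(z-\zeta,z)|\\&\le Ce^K\epsilon_ms\,(1+z)^{-3}.\end{aligned}$$

For $K\ge1$, the range $z>K/s$ contributes an error of at most $C\epsilon_ms$. Thus replacing $E$ by $e^{-|u|^p/p}$ in (7) costs at most $Ce^K\epsilon_ms$. Extending the first integral to infinity then costs at most

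$$\frac sK\int_0^\infty z(1+z)e^{s_1z-z^p/p}dz\le\frac{Cs}K.$$

Consequently,

$$\frac{\Delta_K}{sJ(0,s)}\ge\frac{H_\chi(s,\zeta)}{g(0)}-Cs\big(K^{-1}+e^K\epsilon_m\big). \tag{8}$$

Let $\kappa_0=(\kappa+\kappa_p)/2$ and $s'=\kappa s/\kappa_0<s$. Then $\zeta\le\Lambda(\kappa_0s')/s'\le\xi(s')$, so $H_\psi(s',\zeta)\ge0$. Since $\chi/\psi$ is nondecreasing, (4) gives $H_\chi(s',\zeta)\ge0$. Finally,

$$\partial_sH_\chi\ge\int_0^\infty z\min(z,1)\,g(z+\zeta)\,dz\ge c',$$

because $\zeta$ is bounded. Hence $H_\chi(s,\zeta)\ge c'(1-\kappa/\kappa_0)s$. Taking first $K$ and then $m_0$ large makes (8) positive. Set $y_0=K+1$, using the larger of the two values of $K$. □

### C.2 Proof of Theorem 3.1

Since $1+c<\kappa_p^p$, we can choose $\kappa<\kappa_p$, $\beta>0$, and $\vartheta\in(1,3/2]$ with

$$\kappa(1-3\beta)(1+c+\beta)^{-1/p}\ge\vartheta. \tag{9}$$

Take $y_0,m_0$ from Lemma C.1. Put $\alpha=(\vartheta-1)/2$, $\Phi(y)=\cosh(\vartheta y)$, and $C_0=2\Phi(y_0)/\alpha$. These constants depend only on $(p,c)$.

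**Step 1. The target.** Choose $u\ge2$ with

$$8(C_0+1)e^{2\vartheta-(\vartheta-1)u}\le\varepsilon/3, \tag{10}$$

and set $L=4u$. Let $f$ be an even density, positive exactly on $(-L,L)$, such that $-(\log f)'$ is $C^1$ and nondecreasing. Require it to equal $1$ on $[1,L/2]$ and $2/(L-y)$ on $[L-1,L)$. Then $f$ is log-concave and satisfies the hypotheses of Lemma C.1.

For $b>1/2$, $f^{-b}$ is not integrable at $\pm L$. Feller's boundary test shows that the associated diffusion never reaches these points. Thus $\rho:=f^{\otimes d}$ is regular.

Write $f(y)=Ae^{-y}$ on $[1,2u]$. Log-concavity gives $f(y)\le Ae^{-|y|}$ everywhere, so $A\ge1/2$. Hence $\int_{|y|>u}f\ge e^{-u}-e^{-2u}\ge e^{-u}/2$. By the law of large numbers, we can fix $d$ so that

$$\mathcal E:=\big\{y:\ \#\{j\le d:|y_j|>u\}\ge de^{-u}/4,\ \ y''\in[-\eta,\eta]^k\big\}$$

has $P(\mathcal E)\ge1-\varepsilon/3$. Take $n_0$ large enough that $m\ge m_0$ and $(\nu+n)/k\le1+c+\beta$.

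**Step 2. One denoising step.** Condition on $R_{0:T}$, so that all $h_t$ are fixed. By Lemma 2.1, every state $z$ lies in $[-L,L]^d\times[-\eta,\eta]^k$. Write $x=z+hG_t$ and $D=D^{a,\lambda}(x)$, and fix $j\le d$.

In (2), fix the other coordinates $y_{-j}$ and define $s$ by

$$(\nu+n)s^p=a+\|x_{-j}-y_{-j}\|_p^p.$$

The negative derivative of (2) is then an integral, over $y_{-j}$, of positive multiples of the functions $\Psi$ in Lemma C.1. Strict convexity and symmetry show that $D_j$ lies between $0$ and $x_j$.

Suppose that $h\ge\eta/\beta$, and put $\ell:=\Lambda(\vartheta h)$. The event

$$\mathcal G:=\{\|G_t''\|_p\ge(1-\beta)k^{1/p}\}$$

is independent of $x_j$, and its failure probability $\pi_k$ tends to zero. On $\mathcal G$, every $y$ in the support satisfies $\|x''-y''\|_p\ge(1-3\beta)hk^{1/p}$. By (9), $\kappa s\ge\vartheta h$. If $|x_j|>y_0$, apply Lemma C.1 at $t=\max\{y_0,|x_j|-\ell\}$. In all cases,

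$$|D_j|\le\max\{y_0,|x_j|-\ell\}\quad\text{on }\mathcal G.$$

Consequently, on $\mathcal G$,

$$\Phi(D_j)\le e^{-\vartheta\ell}\Phi(x_j)+(1-e^{-\vartheta\ell})\Phi(y_0). \tag{11}$$

If $|D_j|\le y_0$, this holds because $\Phi(D_j)$ is at most both $\Phi(x_j)$ and $\Phi(y_0)$. Otherwise $|x_j|\ge\ell$, and we use

$$\Phi(|x_j|-\ell)=e^{-\vartheta\ell}\Phi(x_j)+e^{-\vartheta|x_j|}\sinh(\vartheta\ell),$$

whose last term is at most $1-e^{-\vartheta\ell}$.

**Step 3. A uniform moment bound.** Enlarge $n_0$ so that $\pi_k\le\min\{\alpha/6,1/\Phi(L)\}$. Note that $\mathbb E\Phi(x_j)=e^\ell\Phi(z_j)$.

If $\ell\le1$, use (11) on $\mathcal G$ and $|D_j|\le|x_j|$ off $\mathcal G$. This gives

$$\mathbb E\Phi(D_j)\le\big[e^{-2\alpha\ell}+\pi_k(e^\ell-e^{-2\alpha\ell})\big]\Phi(z_j)+2\ell\,\Phi(y_0).$$

The bracket is at most $1-\tfrac32\alpha\ell+3\pi_k\ell\le1-\alpha\ell$.

If $\ell>1$, use $|D_j|\le L$ off $\mathcal G$. This gives $\mathbb E\Phi(D_j)\le e^{-2\alpha}\Phi(z_j)+\Phi(y_0)+1$. In both cases, with $\bar\ell=\min(\ell,1)$,

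$$\mathbb E\Phi(D_j)\le(1-\alpha\bar\ell)\Phi(z_j)+\alpha\bar\ell\,C_0.$$

For the remaining steps, $h<\eta/\beta$. We may assume $\eta\le1$, since $2\eta^2\le a_0$. The bound $|D_j|\le|x_j|$ then gives $\mathbb E\Phi(D_j)\le\Phi(z_j)+C\eta^2\Phi(L)$.

The initial value of $\Phi$ is one. Induction and averaging over $R_{0:T}$ yield, for sufficiently small $a_0$,

$$\mathbb E\Phi(Z_{1,j})\le C_0+CT\eta^2\Phi(L)\le C_0+1. \tag{12}$$

**Step 4. Separation.** Since $v_p\ge1$, we can choose $M$ and enlarge $n_0$ so that

$$\mathcal F:=\Big\{\|G_0''\|_2\ge\sqrt k/2,\ \ \max_{j\le d}|G_{0,j}|\le M\Big\}$$

has probability at least $1-\varepsilon/3$.

Suppose that $\mathcal F$ holds and $X_0$ is within Euclidean distance one of $\mathcal E$. The normal coordinates give $h_0\sqrt k/2\le2\eta\sqrt k+1$. After decreasing $a_0$ and enlarging $n_0$, this forces $h_0M\le1$. Hence at least $de^{-u}/4$ coordinates of $Z_1'$ exceed $u-2$ in absolute value.

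By (12), the expected number of such coordinates is at most $2d(C_0+1)e^{-\vartheta(u-2)}$. Markov's inequality and (10) bound the probability of having that many by $\varepsilon/3$. Thus $X_0$ is within distance one of $\mathcal E$ with probability at most $2\varepsilon/3$. Under any coupling with $Y\sim P$, we obtain $\mathbb P(\|X_0-Y\|_2\le1)\le\varepsilon$. □

### C.3 Proof of Theorem 3.2

At $p=2$, the minimizer of (2) is the posterior mean for every $\lambda$. Put $A=a+\|x''\|_2^2$ and use

$$(A+\|x'-y\|_2^2)^{-m}\propto\int_0^\infty u^{-m-1}e^{-(A+\|x'-y\|_2^2)/(2u)}du.$$

Gaussian conjugacy gives $D_j(x)=x_j\,\mathbb E[\Sigma_{jj}/(\Sigma_{jj}+U)]$, where $U$ has density proportional to

$$u^{-m-1}e^{-A/(2u)}\int e^{-\|x'-y\|_2^2/(2u)}\,\mathcal N_d(0,\Sigma)(dy).$$

The last factor increases with $u$, so dropping it increases the expected shrinkage multiplier. Without that factor, $\mathbb E[1/U]=(\nu+n)/A$. The multiplier is concave in $1/U$, so Jensen's inequality gives

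$$|D_j(x)|\le|x_j|\Big(1+\frac{\|x''\|_2^2}{(\nu+n)\Sigma_{jj}}\Big)^{-1}.$$

Condition on $R_{0:T}$. In (1), $z''=0$, so $\|x''\|_2^2$ is distributed as $h^2\chi_k^2$ and is independent of $x_j$. Use $(1+w)^{-2}\le(1+2w)^{-1}$, followed by Jensen's inequality in $1/\chi_k^2$, whose mean is $1/(k-2)$. With $K_j:=(\nu+n)\Sigma_{jj}/(2(k-2))$, we obtain

$$\mathbb ED_j^2\le\frac{\mathbb Ez_j^2+h^2}{1+h^2/K_j}.$$

Thus $\mathbb Ez_j^2\le K_j$ implies $\mathbb ED_j^2\le K_j$ for every $h$. Induction proves the ceiling.

If $\nu\le3k$, then $b=2k/(\nu+k-2)>1/2$. The construction in Appendix C.4 makes $Z_1'$ converge weakly to $\mathcal N_d(0,\Sigma/b)$. Lower semicontinuity of second moments proves the last claim. □

### C.4 Proof of Theorem 3.3

**Step 1. The schedules.** Fix $T$ and $h>0$. Take $\mu_t=1$ and $\tau_t=h$ for $t<T$, $\mu_T=1/h$, and $\sigma_t=\mu_t\omega^{T+1-t}$ for $t\ge1$. Then $h_t=Rh$ for all $t$, and $a_t,\lambda_t\to0$ as $\omega\to0$.

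Along any inputs converging to a point with $x''\ne0$, the convex objectives (2) converge pointwise, by dominated convergence. The limit has a unique minimizer $D^\circ:=D^{0,0}$. For $p=1$, uniqueness holds because each of the first $d$ posterior marginals has a positive density on its supporting interval. Hence the minimizers converge. By induction, (1) converges almost surely to the chain

$$z\longmapsto D^\circ(z+RhG_t),$$

started at zero. Its states lie in $\mathbb R^d\times\{0\}$.

**Step 2. Expansion of $D^\circ$.** Put $S=\|x''\|_p$ and $q=\nu+k$. Let $W\in\mathbb R^d$ have density proportional to $(1+\|w\|_p^p)^{-m}$. The posterior law of $(y'-x')/S$ is the law of $W$ reweighted by $\rho(x'+SW)$.

Each $W_j$ has density proportional to $(1+|w|^p)^{-(q+1)/p}$. Beta integrals give

$$\mathbb E|W_j|^p=\frac1{q-p},\qquad \mathcal I:=-\frac{d}{dc}\mathbb E\psi(W_j-c)\Big|_{c=0}=\frac{p\,\Gamma(2-\frac1p)\,\Gamma(\frac{q+2}p-1)}{\Gamma(\frac1p)\,\Gamma(\frac qp)}.$$

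For $p>1$, $\mathcal I=(p-1)\mathbb E|W_j|^{p-2}$. For $p=1$, it is twice the density of $W_j$ at zero.

Since $\rho$ is bounded and locally $C^2$, uniformly for $x'$ in a compact subset of $O$,

$$\frac{\rho(x'+SW)}{\rho(x')}=1+SW\cdot\nabla\log\rho(x')+O\big(\min\{S^2\|W\|_2^2,\,S\|W\|_2\}\big).$$

Coordinate symmetry and dominated convergence, using $\mathbb E\|W\|_2^p<\infty$, now give

$$\mathbb E\Big[\psi(W_j-tS)\frac{\rho(x'+SW)}{\rho(x')}\Big]=S\Big(\frac{\partial_j\log\rho(x')}{q-p}-t\,\mathcal I\Big)+o(S),$$

uniformly also for bounded $t$. The left side is nonincreasing in $t$ and vanishes exactly when $x_j+tS^2=D^\circ_j(x)$. Therefore

$$D_j^\circ(x)=x_j+\frac{S^2}{(q-p)\mathcal I}\,\partial_j\log\rho(x')+o(S^2). \tag{13}$$

**Step 3. The diffusion limit.** Condition on $R$ and put $\tilde h=Rh$. The event $\|G_t\|_\infty\le\tilde h^{-1/2}$ fails with probability $o(\tilde h^2)$. On this event, (13) gives the increment

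$$\tilde hG_t'+\frac{\tilde h^2\|G_t''\|_p^2}{(q-p)\mathcal I}\big(\nabla\log\rho(z')+o(1)\big),$$

locally uniformly in $z'\in O$. Thus the truncated first and second moments, divided by $\tilde h^2$, converge locally uniformly to $\frac12v_pb\,\nabla\log\rho$ and $v_p\mathrm{Id}$, where

$$b=\frac{2\,\mathbb E\|G_t''\|_p^2}{v_p(q-p)\mathcal I}.$$

Since $\mathbb E\|G_t''\|_p^2=p^{2/p}\Gamma(\frac{k+2}p)/\Gamma(\frac kp)$, this is (3). Increments larger than any fixed constant have probability $o(\tilde h^2)$, locally uniformly.

These moment and jump conditions imply weak convergence of a Markov chain to the diffusion with the limiting coefficients, provided they are continuous and the martingale problem is well posed (Stroock & Varadhan, 1979, Theorem 11.2.3). Apply this up to exit from compact subsets of $O$, where the drift is Lipschitz. Nonexplosion removes the stopping. The limit $Y$ has generator $\frac12v_p(\Delta+b\nabla\log\rho\cdot\nabla)$.

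Take $T=\lfloor H/h^2\rfloor$. As $h\to0$, $Z_1'$ converges in law to $Y(R^2H)$, and the final noise $RhG_0$ vanishes. The diffusion $Y$ is nondegenerate and nonexplosive on the connected set $O$, with invariant probability density $\rho_b$. It therefore converges in law to $\rho_b$. Let $H\to\infty$, average over $R>0$, and choose a diagonal sequence in $(H,h,\omega)$. □

### C.5 Proofs of Corollaries 3.4 and 3.5

For $p>1$, Corollary 3.4 follows from Theorem 3.1 with $\eta=0$.

For $p=1$, formula (3) gives $0\le1-b\le2\nu/k$, so $b\in[3/4,1]$ when $k\ge8\nu$. On this interval, $|\partial_b\rho^b|\le C_\rho\rho^{2/3}$, which is integrable. Hence the total variation distance between $\rho_b$ and $\rho$ is at most $C_\rho(1-b)$. Theorem 3.3 gives the stated bound.

For Corollary 3.5, log-convexity of $\Gamma$ shows that (3) is strictly decreasing in $\nu$. It tends to $b_p>1$ as $\nu\downarrow p$, and to zero as $\nu\to\infty$. Thus $\nu^\star$ exists and is unique, and Theorem 3.3 gives zero error. Finally, $\Gamma(z+2/p)/\Gamma(z)\sim z^{2/p}$ yields $(1+\nu^\star/k)^{2/p}\to b_p$. □

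## D Discussion and Limitations

**The constant for intermediate exponents.** Our results give $0<c_p\le b_p^{p/2}-1$, and we prove equality only at $p=2$. For $1<p<2$, we have not determined the exact critical ratio. The gap concerns whether infinitesimal steps are extremal in the scalar inequality defining $\kappa_p$.

**Scope of the sampler.** The lower bounds concern the stochastic reverse model to which the variational derivation applies. They do not cover the deterministic sampler used in the mixture and image experiments of Anonymous (2026). They also do not cover forward paths with linearly correlated noise, whose reverse means retain part of $X_t$.

**Scope of the targets.** For $p<2$, we treat coordinate subspaces, since the loss is not rotation invariant. The dimensions required by Theorem 3.1 may be large, whereas Theorem 3.2 is explicit. The positive results concern the coupled model and give no bound on the number of steps.
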